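# The Cost of Nonlinearity: Exact Minimax Rates for Weighted Average Derivatives With a Twice Differentiable Density

Claude

*Autonomous unpublished manuscript*

Kernel estimators of a weighted average derivative depend nonlinearly on an estimated density, and jackknifing reduces the resulting bias. This article asks how much of the effect of nonlinearity any estimator can remove. The $d$ covariates have an $\alpha$-Hölder density that is bounded away from zero on a cube containing the support of a smooth weight. The regression function is $\beta$-Hölder, with $\alpha,\beta>1$, and the outcome has a bounded conditional second moment. If $\alpha\ge2$, or if $d\le32$, the minimax absolute error is $n^{-1/2}+n^{-r}$ up to constant factors, where $r$ is the minimum of an explicit sequence $r_1,r_2,\ldots$. The exponent $r_1$ is the one suggested by a quadratic expansion. In high dimensions it can be unattainable, and every $r_j$ is the exact exponent in some model. For all $\alpha,\beta>1$, we find the exact boundary at which $r_1$ fails, and show that $\sqrt n$-consistent estimation is possible if and only if $\alpha+\beta\ge d/2+2$.

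KEY WORDS: Bias correction; Minimax lower bound; Semiparametric estimation; Small bandwidth asymptotics.

## 1. INTRODUCTION

A two-step semiparametric estimator inherits two kinds of bias from its first step. One comes from smoothing and shrinks with the bandwidth. The other arises because first-step noise passes through a nonlinear map, and it grows as the bandwidth shrinks. Cattaneo, Crump, and Jansson (2013; CCJ hereafter) isolated this "nonlinearity bias" for the weighted average derivative and removed it by generalized jackknifing. Their analysis rests on a quadratic expansion, and they noted that a cubic expansion would weaken their bandwidth conditions further.

It is natural to ask where this program ends. Nonlinearity might be a defect of particular estimators, so that enough corrections would leave only the difficulty of a quadratic problem. Or it might be a feature of the estimand that no procedure can escape. This article shows that both cases occur, and locates the boundary between them.

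Let the covariate density and the regression function have smoothness $\alpha>1$ and $\beta>1$, and put $\rho=\max\{0,1-\alpha/(\beta-1)\}$. Under the regularity conditions in Assumption 1, and provided $\alpha\ge2$ or $d\le32$, the minimax risk is of exact order $n^{-1/2}+n^{-r}$, where

$$
r=\min_{j\ge1}r_j,\qquad r_j=\frac{(j+1)(\alpha+\beta-1)}{2(\alpha+\beta-1)+d(1+\rho+\cdots+\rho^{j-1})+2\rho^{j-1}},\tag{1}
$$

with $0^0=1$. The upper and lower bounds differ only by a constant, including at the transitions between regimes. The requirement $\alpha\ge2$ is weaker than the three bounded derivatives of the density assumed by CCJ.

The result has three consequences. First, it gives the minimal smoothness for $\sqrt n$-consistency, and strictly above that threshold our estimator has the efficient influence function. Second, nonlinearity leaves the rate unaffected exactly when

$$
d-2(\alpha+\beta)\le\frac{(2d+4)\,\alpha}{\beta-1}.\tag{2}
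$$

Third, when (2) fails, the rate is governed by clusters of $j+1\ge3$ observations lying at the successive distances $h,h^\rho,\ldots,h^{\rho^{j-1}}$ from one of them. Clusters of every size are decisive in some model, and the loss can approach half of the exponent $r_1$.

Section 2 introduces the model. Section 3 states the results and describes the estimator, and Section 4 concludes. Appendix A proves the upper bound, and Appendix B proves the lower bound and the remaining statements.

### 1.1 Related Literature

Average derivative estimation goes back to Stoker (1986), Härdle and Stoker (1989), and Powell, Stock, and Stoker (1989). Newey and Stoker (1993) derived the efficiency bound. Newey, Hsieh, and Robins (2004) exploited the product form of the smoothing bias, and Cattaneo, Crump, and Jansson (2014) studied the small bandwidth variance in the density-weighted case. Cattaneo and Jansson (2018) and Choi and Yang (2020) extended the bias analysis of CCJ to general two-step estimators. Newey and Robins (2018) treated derivatives integrated against a known measure. To our knowledge, the minimax rate for the estimand of CCJ has not been determined in this literature.

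General bias corrections, such as those of Liu et al. (2017), Lin et al. (2024), and Chang and Kuchibhotla (2026), work with a first step of effective dimension below $n$. The new regimes in (1) involve bandwidths with $nh^d\to0$, where the effective dimension exceeds $n$.

The closest earlier work concerns nonlinear functionals at low smoothness. Bickel and Ritov (1988), Birgé and Massart (1995), and Robins et al. (2009) obtained lower bounds of the type that corresponds to $r_1$. Robins et al. (2008) conjectured that an insufficiently smooth covariate density slows the rate for their class of functionals. For a density that is only bounded above and below, Aronow and Lopatto (2026) found nearly matching bounds for the residual variance, and Hou and Li (2026) did so for a conditional treatment effect. Here the density has positive smoothness, and the rate is determined up to constants as a function of it.

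Several of our tools are borrowed. Higher-order multilinear corrections with unequal resolutions appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). Differencing outcomes within a pair is the device of Powell, Stock, and Stoker (1989). Dyadic decompositions and commutator bounds are standard in harmonic analysis (Bahouri, Chemin, and Danchin 2011, chap. 2). Moment-matching priors follow Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2016). The contributions here are the recursion in Appendix A.3, which differences without enlarging a cluster, and the interpolation scheme in Appendix B.2, which hides the parameter from smaller clusters.

## 2. PRELIMINARIES

### 2.1 Model and Estimand

Let $z_i=(y_i,x_i')'$, $i=1,\ldots,n$, be iid copies of $z=(y,x')'$, with $x\in\mathbb R^d$. Write $g(x)=\mathbb E[y|x]$, and let $\partial$ denote differentiation in the first coordinate. The estimand is

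$$
\theta=\mathbb E[w(x)\,\partial g(x)],
$$

where $w$ is known. The other coordinates of the weighted average derivative are handled identically.

For $a>0$, let $\|\cdot\|_a$ be the Hölder norm. It controls the derivatives up to order $\lceil a\rceil-1$, and the Hölder constant, with exponent $a-\lceil a\rceil+1$, of the derivatives of that order. Fix $\alpha>1$, $\beta>1$, and $M>1$.

**Assumption 1.** (a) $w$ is infinitely differentiable, is not identically zero, and has compact support in $(0,1)^d$. (b) On $[0,1]^d$, $x$ has a density $f$ with $f\ge1/M$ and $\|f\|_\alpha\le M$. (c) On $[0,1]^d$, $\|g\|_\beta\le M$ and $\mathbb E[y^2|x]\le M$.

Nothing is assumed outside the cube. Let $\mathcal P$ be the set of distributions satisfying (b) and (c). The minimax risk is

$$
\mathcal R_n=\inf_{\tilde\theta_n}\sup_{\mathcal P}\mathbb E|\tilde\theta_n-\theta|,
$$

where the infimum is over all estimators.

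Throughout, $s=\beta-1$ and $\gamma=1-\rho=\min\{1,\alpha/s\}$. The symbols $\lesssim$, $\asymp$, $c$, and $C$ involve positive constants that depend only on $(\alpha,\beta,d,M,w)$, and $n$ is taken to be large.

### 2.2 Known Results and a Benchmark

The efficient influence function is

$$
\psi(z)=w(x)\partial g(x)-\theta-\{y-g(x)\}\frac{\partial(wf)(x)}{f(x)}.
$$

CCJ plug a kernel density estimator into $\theta=-\mathbb E[y\,\partial(wf)/f]$. With a common bandwidth $h$, a density with $P+1$ derivatives, and $d\ge2$, their jackknife estimator has influence function $\psi$ if $nh^{2P}\to0$ and $nh^{3d/2+1}/(\log n)^{3/2}\to\infty$. The density therefore needs more than $3d/4+3/2$ derivatives, while $g$ needs one.

A natural benchmark ignores everything beyond second order. A quadratic statistic then has smoothing bias of order $h^{\alpha+\beta-1}$ and small bandwidth variance of order $n^{-2}h^{-d-2}$. Balancing the two gives the exponent

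$$
r_1=\frac{2(\alpha+\beta-1)}{2(\alpha+\beta)+d}.
$$

## 3. THEORETICAL RESULTS

### 3.1 Minimax Rates

Because $\rho<1$, we have $r_j\to\infty$, so the minimum in (1) is attained. The first theorem concerns the estimator $\hat\theta_n$ of Section 3.2.

**Theorem 1.** Suppose Assumption 1 holds with $\alpha,\beta>1$.

(a) $\sup_{\mathcal P}\mathbb E|\hat\theta_n-\theta|\lesssim n^{-1/2}+n^{-r}$.

(b) If $\alpha+\beta>d/2+2$, then $\hat\theta_n-\theta=n^{-1}\sum_{i=1}^n\psi(z_i)+o_p(n^{-1/2})$.

**Theorem 2.** Suppose Assumption 1 holds with $\alpha,\beta>1$. Then $\mathcal R_n\gtrsim n^{-1/2}$. If $r_j=\min_{i\le j}r_i<1/2$, and either $j\le2$ or $\alpha\ge2$, then also $\mathcal R_n\gtrsim n^{-r_j}$.

The distributions used in Theorem 2 have a binary outcome and a density tending uniformly to one. The lower bound is thus unrelated to heavy tails or small denominators. Together, the two theorems give the main result.

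**Theorem 3.** Suppose Assumption 1 holds with $\alpha,\beta>1$, and suppose $\alpha\ge2$ or $d\le32$. Then

$$
\mathcal R_n\asymp n^{-1/2}+n^{-r}.
$$

**Corollary 1.** Suppose Assumption 1 holds with $\alpha,\beta>1$.

(a) $\mathcal R_n\lesssim n^{-1/2}$ if and only if $\alpha+\beta\ge d/2+2$.

(b) If (2) holds, then $\mathcal R_n\asymp n^{-1/2}+n^{-r_1}$. Otherwise $\mathcal R_n\gtrsim n^{-r_2}$, with $r_2<r_1<1/2$.

(c) For each $\alpha\ge2$ and $j\ge2$, there are $\beta$ and $d$ such that $j$ is the unique minimizer in (1) and $\mathcal R_n\asymp n^{-r_j}$. For each $\alpha\ge2$, the infimum of $r/r_1$ over $(\beta,d)$ is $1/2$.

Table 1 illustrates the successive regimes.

*Table 1. Exact minimax exponent when $\alpha=2$ and $\beta=11$*

| Dimension | Decisive term | Exponent |
|---|---|---|
| $d\le22$ | Linear | $1/2$ |
| $23\le d\le44$ | Quadratic | $24/(d+26)$ |
| $45\le d\le221$ | Cubic | $36/(1.8d+25.6)$ |
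| $d\ge222$ | Quartic | $48/(2.44d+25.28)$ |

**Remark 1.** (i) Failure of (2) means $d(s-2\alpha)>2s(\alpha+s+1)+4\alpha$. This requires $d\ge25$, and $d\ge45$ if $\alpha\ge2$. In lower dimensions nonlinearity has no effect on the rate. (ii) The theorems leave one case open: $1<\alpha<2$ with $r_3<r_2$. There the risk lies between constant multiples of $n^{-r_2}$ and $n^{-r}$, and we do not claim that either bound is sharp.

### 3.2 The Estimator

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$. Functions supported in the open unit cube are extended periodically, and their integrals are taken over one period.

For an integer *level* $t\ge0$, let $S_t$ multiply the Fourier coefficient at $\xi\in\mathbb Z^d$ by $\chi(\xi/2^{t+1})$. This is smoothing with a kernel $K_t(x)=2^{td}K(2^tx)$, where $K$ is an even Schwartz function. Put $S_{-1}=0$ and $\Delta_t=S_t-S_{t-1}$. Thus $\Delta_t$ contrasts two adjacent bandwidths. It retains only frequencies with $|\xi|\le2^{t+1}$ and, if $t\ge1$, $|\xi|\ge2^{t-1}$.

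*Pilot estimators.* Let $\zeta_1$ and $\zeta_2$ be smooth and supported in the open cube, with $\zeta_1=1$ near the support of $w$ and $\zeta_2=1$ near the support of $\zeta_1$. From the first $\lceil n^{3/4}\rceil$ observations, compute a histogram $\tilde f$ and a regressogram $\tilde g$ with bins of side $\ell\asymp n^{-1/(9d+9)}$. Choose $k$ so that $b=2^{-k}\asymp\ell^{1/\max(\alpha,\beta)}$, and set $\hat f=S_k(\zeta_2\tilde f)$ and $\hat g=S_k(\zeta_2\tilde g)$. Define

$$
\delta=\zeta_1(f/\hat f-1),\qquad G=w\hat f(g-\hat g),\qquad e=G(1+\delta)=wf(g-\hat g).
$$

The product rule and $\int\partial G=0$ give, conditionally on the pilots,

$$
\theta=\mathbb E\Big[w\,\partial\hat g-(y-\hat g)\frac{\partial(w\hat f)}{\hat f}\Big]+\int\delta\,\partial G.\tag{3}
$$

The first term is estimated by its average over the remaining observations.

*Correction.* Fix an integer $J\ge1$, not depending on $n$, with $b^{(J+1)/2}\le n^{-r}$. Split the remaining observations into $J+1$ groups of nearly equal size, indexed by $l=0,\ldots,J$. From group $l$, form two random measures:

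- $\hat e_l$ is the empirical measure of the covariates, weighted by $w(x_i)\{y_i-\hat g(x_i)\}$;
- $\hat\delta_l$ is the empirical measure weighted by $\zeta_1(x_i)/\hat f(x_i)$, minus $\zeta_1(x)dx$.

Their means have densities $e$ and $\delta$. A smoothed multilinear expression in $(e,\delta)$ is therefore estimated without bias by using group $l$ in argument $l$.

Equation (A.9) below approximates $\int\delta\,\partial G$ by a finite sum of such expressions. The estimator $\hat\theta_n$ adds the unbiased estimate of that sum to the sample average from (3). It is truncated to $[-\bar\theta-1,\bar\theta+1]$, where $\bar\theta=\sup_{\mathcal P}|\theta|$. It is set to zero if $\hat f<1/(2M)$ somewhere on the support of $\zeta_1$.

**Remark 2.** The following informal calculation explains (1). Let the target error be $D$. Pairs at distance $h_1$, where $h_1^{\alpha+s}=D$, estimate $\int\delta\,\partial G$ but leave a term that is quadratic in $\delta$. Correcting that term requires resolving $\nabla G$ only to the scale $h_2$ given by $h_1^{2\alpha}h_2^s=D$, so $h_2=h_1^\rho$. The observation used for this purpose brings in another factor $\delta$, of size $h_2^\alpha$, which leads to $h_3=h_2^\rho$, and so on. The $j$th correction has variance of order $n^{-1}h_j^{-2}\prod_{i\le j}(nh_i^d)^{-1}$. Equating this to $D^2$ gives $D=n^{-r_j}$.

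## 4. CONCLUSION

Under Assumption 1, with a density of smoothness at least two, the minimax rate for the weighted average derivative is now known up to constants in every dimension and for every $\beta>1$. Under (2), bias correction can remove the entire effect of nonlinearity on the rate. Beyond that boundary no estimator can do so.

The estimator is a theoretical device: it uses the smoothness indices and many sample splits. Adaptation, distribution theory in the slow regimes, and the case in Remark 1(ii) are not resolved here.

## APPENDIX A: THE UPPER BOUND

### A.1 Useful Lemmas

We use the following standard inequalities for periodic functions and $a>0$:

$$
\begin{gathered}
\|\Delta_t\varphi\|_\infty+\|\varphi-S_t\varphi\|_\infty\lesssim2^{-at}\|\varphi\|_a,\qquad
\|\nabla\Delta_t\varphi\|_\infty\lesssim2^t\|\Delta_t\varphi\|_\infty,\\
\|S_t\varphi\|_a\lesssim\min\{\|\varphi\|_a,2^{at}\|\varphi\|_\infty\},\qquad
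\|\varphi\tilde\varphi\|_a\lesssim\|\varphi\|_a\|\tilde\varphi\|_\infty+\|\varphi\|_\infty\|\tilde\varphi\|_a.
\end{gathered}\tag{A.1}
$$

**Lemma A-1.** With probability $1-o(n^{-1/2})$, uniformly over $\mathcal P$,

$$
\|\delta\|_\alpha+\|G\|_\beta\lesssim1,\qquad\|\delta\|_\infty+\|G\|_\infty\lesssim b,
$$

and $\hat f-f$, $\hat g-g$, and their gradients are uniformly $o(1)$ on the support of $\zeta_1$.

*Proof.* Both $f$ and $g$ are Lipschitz. Chebyshev's inequality and a union bound over the bins show that $\tilde f$ and $\tilde g$ have uniform error $O(\ell)$, except with probability $O(n^{-3/4}\ell^{-2d-2})=o(n^{-1/2})$. On that event, (A.1) gives

$$
\|\hat f\|_\alpha+\|\hat g\|_\beta\lesssim1,\quad\|\hat f-\zeta_2f\|_\infty\lesssim b^\alpha,\quad\|\hat g-\zeta_2g\|_\infty\lesssim b^\beta,\quad\|\hat f\|_\beta\lesssim b^{-\beta}.
$$

The bounds on $\delta$ and $G$ follow from the product inequality and $f\ge1/M$. The gradients converge by interpolation, because $\alpha,\beta>1$. ∎

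From now on we condition on pilots with these properties.

The next lemma shows that the chain in Remark 2 has the largest variance among the configurations that will occur. Put $u_i=r\rho^{i-1}/(\alpha+s)$. The inequality $r\le r_m$ is equivalent to

$$
U_m:=\sum_{i=1}^m(du_i-1)+2u_m\le1-2r.\tag{A.2}
$$

In particular, $(d+2)u_1<2$.

**Lemma A-2.** Let $1\le m\le J$, and let $x_0,\ldots,x_m\ge0$ attain their maximum $y$ at least twice. Suppose that

(a) every sublist with at least two entries has an entry $x$ such that $sx+\alpha\cdot(\text{sum of its other entries})\le r$;

(b) if $s>2\alpha$, then $sx_m+\alpha\sum_{l<m}x_l\le r$.

Then, with $V=\sum_lx_l-y$,

$$
dV+2x_m-m\le1-2r-c\sum_l\operatorname{dist}(x_l,\{u_1,\ldots,u_m\}).
$$

*Proof.* Denote the left side by $U$. The feasible set is a finite union of compact polytopes, on each of which $U$ is affine. It suffices to prove $U\le1-2r$, with equality only if every $x_l$ lies in $\{u_1,\ldots,u_m\}$. Each polytope then contains at most one point of equality, and $U$ decreases at least linearly with the distance from it.

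Applying (a) to the two largest entries gives $y\le u_1$. This settles $m=1$, so let $m\ge2$. If $d=1$, then $du_1<1$ and $U<U_1$.

Suppose $s\le2\alpha$. Let $x$ be the entry supplied by (a) for the full list. Then

$$
\alpha(y+V-x)\le\alpha u_1+s(u_1-x)\le\alpha(3u_1-2x),
$$

so $V+y+x\le3u_1$. Also $V\le(m-1)(y+x)$. Hence $V\le3u_1(m-1)/m\le(m+1)u_1/2$, because $(m-2)(m-3)\ge0$. It follows that $U\le U_1+(m-1)(du_1/2-1)<U_1$.

It remains to treat $s>2\alpha$ and $d\ge2$, so that $(d+2)\rho>2$. Reorder the first $m$ entries so that $y=x_0\ge\cdots\ge x_{m-1}$. Because $s>\alpha$, (a) and (b) imply

$$
sx_l+\alpha\sum_{i<l}x_i\le r,\qquad1\le l\le m.\tag{A.3}
$$

If $x_1\le u_1/2$, then $dx_l<1$ for $1\le l<m$, and $U<U_1$. Otherwise write $x_1=(1-\vartheta)u_1$ with $0\le\vartheta<1/2$, and define

$$
\bar x_0=\bar x_1=x_1,\qquad\bar x_l=(1-2\vartheta)u_l+2\vartheta u_{l-1}\quad(l\ge2).
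$$

This sequence satisfies (A.3) with equality for $l\ge2$. Let $E_l=\sum_{i=1}^l(\bar x_i-x_i)$. Subtracting the two versions of (A.3) and using $x_0\ge x_1$ gives $E_l\ge\rho E_{l-1}$, where $E_1=0$. Therefore

$$
U(\bar x)-U(x)=(d+2)E_m-2E_{m-1}\ge0,
$$

with equality only if all $E_l$ vanish. Finally,

$$
U(\bar x)=(1-2\vartheta)U_m+2\vartheta\,(U_{m-1}+du_1/2-1)\le1-2r,
$$

strictly unless $\vartheta=0$. Equality thus forces $x_l=u_l$ for $l\ge1$, and then $x_0=u_1$. ∎

### A.2 Blocks and Their Variances

Put $N=\log_2n$ and $L=rN$. Let $\pi(t)$ be the distance from $t$ to $\{0,Nu_1,\ldots,Nu_J\}$, and let $t^\circ=t-\eta\pi(t)$. The constant $\eta\in(0,1/2)$ is chosen in Lemma A-3. This small distortion of the levels is what avoids logarithmic losses. The map $t\mapsto t^\circ$ is nonnegative, increasing, and 2-Lipschitz.

For a list of levels, define

$$
c_l=s\,t_l^\circ+\alpha\sum_{i\ne l}t_i^\circ,
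$$

and let $c_*$ be the value of $c_l$ at a largest entry. The function $c_*$ is symmetric, Lipschitz, and nondecreasing in each entry, and it does not increase when an entry is deleted. Since $\sum_{t\ge0}2^{-c\pi(t)}\lesssim1$, for each $j\le J$ and each $l$,

$$
\sum_{(t_0,\ldots,t_j):\ c_l>L-C}2^{-st_l-\alpha\sum_{i\ne l}t_i}\lesssim2^{-L}=n^{-r}.\tag{A.4}
$$

A *form of type* $\mathbf t=(t_1,\ldots,t_j)$ is a multilinear map

$$
F(\varphi_0,\ldots,\varphi_j)=\iint\{\varphi_0(x+v_0)-\varphi_0(x)\}\prod_{l=1}^j(\Delta_{t_l}\varphi_l)(x+v_l)\,dx\,\mu(dv),
$$

where $\mu$ is a finite signed measure on $(\mathbb R^d)^{j+1}$. Its *size* is $\int|v|\,|\mu|(dv)$. A form of size $O(1)$ satisfies

$$
|F(\varphi_0,\ldots,\varphi_j)|\lesssim\|\nabla\varphi_0\|_\infty\prod_{l\ge1}\|\Delta_{t_l}\varphi_l\|_\infty.\tag{A.5}
$$

A level $t_0$ is *active* for $F$ if $F(\Delta_{t_0}\cdot,\cdot,\ldots,\cdot)$ is not identically zero. The frequencies in a nonzero integral must sum to zero, so the two largest entries of $(t_0,\mathbf t)$ then differ by at most a constant.

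Call a list $(t_0,\ldots,t_j)$, with $1\le j\le J$, *affordable* if

1. its two largest entries differ by at most $C$;
2. every sublist with at least two entries satisfies $\min_lc_l\le L+C$, with $c_l$ computed within the sublist;
3. in case $s>2\alpha$, it satisfies $c_0\le L$.

The constant $C$ will be enlarged a bounded number of times. A *block statistic* is $F(\Delta_{t_0}\nu_0,\nu_1,\ldots,\nu_j)$, where $F$ has type $(t_1,\ldots,t_j)$ and size $O(1)$, and each $\nu_l$ is $\hat e_l$ or $\hat\delta_l$.

**Lemma A-3.** If $\eta$ is small enough, a sum containing $O(1)$ block statistics for each affordable list has standard deviation $O(n^{-r})+o(n^{-1/2})$.

*Proof.* Fix $a\in(1,\min\{\alpha,\beta\})$. Write the difference in the first argument as an integral of the gradient. A block statistic is then a mixture, with total absolute weight $O(1)$, of statistics

$$
2^{t_0}\int\prod_{l=0}^j(k_l*\nu_l)(x)\,dx.
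$$

The periodic kernels satisfy $\int|k_l|\lesssim1$ and $\|k_l\|_\infty\lesssim2^{dt_l}$. By Lemma A-1 and (A.1), $\|k_l*\mathbb E\nu_l\|_\infty\le\epsilon_n2^{-at_l}$ with $\epsilon_n\to0$.

Write each $\nu_l$ as its mean plus noise, and expand. Consider the term with noise in a nonempty set $I$ of arguments. Put $W=\sum_{l\notin I}t_l$ and $V=\sum_{l\in I}t_l-\max_{l\in I}t_l$.

The covariance function of $k_l*\nu_l$ is bounded by $C2^{dt_l}/n$, and its absolute double integral is $O(1/n)$. Use the second bound for a largest level in $I$ and the first for the others. By independence, the second moment of the term is at most

$$
Cn^{-|I|}\,2^{2t_0+dV-2aW},\tag{A.6}
$$

with an additional factor $\epsilon_n^2$ if $I$ omits an argument.

If $|I|=1$, property 1 gives $\max_lt_l\le W+C$. The bound is then $C\epsilon_n^2n^{-1}2^{-2(a-1)\max_lt_l}$, and its square roots sum to $o(n^{-1/2})$.

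Let $|I|=m+1\ge2$. Lower the largest level in $I$ to the second largest, and call the resulting levels $\tilde t_l$, $l\in I$. By property 1, the reduction is at most $W+C$. List these levels with argument $0$ last if $0\in I$, and with a smallest level last otherwise. In either case $t_0\le\tilde t_{\rm last}+W+C$.

For a suitable constant $C'$, the numbers $(\tilde t_l^\circ-C')_+/N$ satisfy the hypotheses of Lemma A-2. Hypothesis (a) follows from property 2. Hypothesis (b) follows from property 3 if $0\in I$, and from (a) otherwise. Hence

$$
dV+2\tilde t_{\rm last}-(m+1)N\le-2L-\{c(1-\eta)-(d+2)\eta\}\sum_{l\in I}\pi(\tilde t_l)+C.
$$

Choose $\eta$ so that the expression in braces is positive. Since $\sum_{l=0}^j\pi(t_l)\le\sum_{l\in I}\pi(\tilde t_l)+2W+C$ and $a>1$, the bound (A.6) is at most $Cn^{-2r}2^{-c\sum_l\pi(t_l)}$. Its square roots sum to $O(n^{-r})$. Minkowski's inequality completes the proof. ∎

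### A.3 The Bias Correction

A family $(F_{\mathbf t})$, with one form for each type of length $j$, is *regular of order $j$* if

- (R1) the sizes are uniformly $O(1)$;
- (R2) $c_*(t_0,\mathbf t)>L-C$ whenever $t_0$ is active for $F_{\mathbf t}$;
- (R3) $(t_0,\mathbf t)$ is affordable whenever $t_0$ is active for $F_{\mathbf t}$ and $c_0(t_0,\mathbf t)\le L$.

Its *value* is $\sum_{\mathbf t}F_{\mathbf t}(G,\delta,\ldots,\delta)$, which converges absolutely by (A.5). A sum of boundedly many regular families is regular. In (R3), only property 2 needs checking, and only for sublists of $\mathbf t$, since sublists containing $t_0$ are covered by $c_0\le L$.

*Step 1: a symmetric truncation.* Formally, $\int\delta\,\partial G=\int\partial e\,\log(1+\delta)$. This motivates $\omega_j=(-1)^{j+1}/j$ and

$$
\Lambda_j(\varphi)=\sum_{c_*(t_0,\ldots,t_j)\le L}\int\partial\Delta_{t_0}\varphi\prod_{l=1}^j\Delta_{t_l}\delta=\sum_{\mathbf t}\int\partial S_{\tau(\mathbf t)}\varphi\prod_{l=1}^j\Delta_{t_l}\delta.
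$$

Here $\tau(\mathbf t)$ is the largest $t_0$ with $c_*(t_0,\mathbf t)\le L$, or $-1$ if there is none. Every nonzero term in the first sum has an affordable list. Because $e=G+G\delta$,

$$
\int\delta\,\partial G-\sum_{j=1}^J\omega_j\Lambda_j(e)=\sum_{j=1}^{J+1}R_j,\tag{A.7}
$$

where $R_1=\int\delta\,\partial G-\Lambda_1(G)$, $R_{J+1}=-\omega_J\Lambda_J(G\delta)$, and

$$
R_j=-\omega_j\Lambda_j(G)-\omega_{j-1}\Lambda_{j-1}(G\delta),\qquad2\le j\le J.
$$

We claim that $R_j$ is the value of a regular family of order $j$ when $j\le J$.

For $j=1$, take $F_{t_1}=\int\partial(\varphi_0-S_{\tau(t_1)}\varphi_0)\,\Delta_{t_1}\varphi_1$. For $j\ge2$, write $\mathbf t^-=(t_1,\ldots,t_{j-1})$ and $\bar\varphi_l=\Delta_{t_l}\varphi_l$, and take

$$
\begin{aligned}
F_{\mathbf t}={}&-\omega_j\int\partial S_{\tau(\mathbf t)}\varphi_0\prod_{l=1}^j\bar\varphi_l
-\omega_{j-1}\int\big\{\partial S_{\tau(\mathbf t^-)}(\varphi_0\bar\varphi_j)-\varphi_0\,\partial S_{\tau(\mathbf t^-)}\bar\varphi_j\big\}\prod_{l=1}^{j-1}\bar\varphi_l\\
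&+\frac{\omega_{j-1}}j\,\mathbf 1\{c_*(\mathbf t)\le L\}\int\partial\varphi_0\prod_{l=1}^j\bar\varphi_l.
\end{aligned}
$$

The value is $R_j$, because the symmetry of $c_*$ and integration by parts give

$$
\sum_{c_*(\mathbf t)\le L}\int G\,\partial\Delta_{t_j}\delta\prod_{l<j}\Delta_{t_l}\delta=-\frac1j\sum_{c_*(\mathbf t)\le L}\int\partial G\prod_{l\le j}\Delta_{t_l}\delta.
$$

Property (R1) follows from $\int|a|\,|\partial K_u(a)|\,da\lesssim1$ and the identity

$$
\{\partial S_u(\varphi_0\varphi)-\varphi_0\,\partial S_u\varphi\}(x)=\int(\partial K_u)(-a)\{\varphi_0(x+a)-\varphi_0(x)\}\varphi(x+a)\,da.
$$

The case $\varphi=1$ covers $\partial S_u\varphi_0$. An unsmoothed $\partial\varphi_0$ may be replaced by $\partial S_u\varphi_0$ with $u$ large, since the other factors are trigonometric polynomials.

For (R2), suppose $c_*(t_0,\mathbf t)\le L-C$ with $C$ large, and let $\varphi_0$ be in the range of $\Delta_{t_0}$. Then $\tau(\mathbf t)\ge t_0+1$, which settles $j=1$. For $j\ge2$, also $\tau(\mathbf t^-)\ge\max\{t_0,t_j\}+2$ and $c_*(\mathbf t)\le L$. All the operators $S_\tau$ therefore act as the identity. The three terms cancel because $\omega_j+\omega_{j-1}(1-1/j)=0$.

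For (R3), there is nothing to check when $j=1$. If $j\ge2$ and $t_0$ is active, then $c_*(\mathbf t^-)\le L$ and $t_j\le\max\{\tau(\mathbf t^-),t_0\}+C$. The first fact handles sublists of $\mathbf t^-$. By the second, either $c_*(\mathbf t)\le L+C$ or $t_j\le t_0+C$. In the latter case, $c_0\le L$ shows that $t_j$ serves as the distinguished entry in every sublist containing it. This proves the claim.

Omitting the first term of $F_{\mathbf t}$ represents $R_{J+1}$ by a family satisfying (R1).

*Step 2: removing one order.* Let $(F_{\mathbf t})$ be regular of order $j\le J$. For each $\mathbf t$, let $u$ be the largest active level $t_0$ with $c_0(t_0,\mathbf t)\le L$, or $-1$ if there is none. By (A.1), (A.4), and (A.5), replacing $G$ by $S_uG$ in each form changes the value by $O(n^{-r})$.

Let $i\ge1$ be the first index at which $\mathbf t$ attains its maximum $T$. Then $u\le T+C$. Define

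$$
B_{\mathbf t}(\varphi,\tilde\varphi)=F_{\mathbf t}(S_u\varphi,\delta,\ldots,\tilde\varphi,\ldots,\delta),
$$

with $\tilde\varphi$ in argument $i$. Put $\tilde\delta=\sum_{|k-T|\le3}\Delta_k\delta$, so that $\Delta_T\tilde\delta=\Delta_T\delta$. Substituting $e=G+G\delta$ yields

$$
\begin{aligned}
B_{\mathbf t}(G,\delta)={}&\{B_{\mathbf t}(e,\delta)-B_{\mathbf t}(\delta,e)\}+B_{\mathbf t}\big(\delta,G(1+\delta-\tilde\delta)\big)\\
&+\{B_{\mathbf t}(\delta,G\tilde\delta)-B_{\mathbf t}(G\delta,\tilde\delta)\}.
\end{aligned}\tag{A.8}
$$

The first term is estimable. After expanding $S_u$ into levels, (R3) shows that its estimate consists of block statistics with affordable lists.

The second term is negligible. If $T\ge4$, the product $(S_{T-4}G)(1+\delta-\tilde\delta)$ has no frequencies in the range retained by $\Delta_T$. Hence $\|\Delta_T\{G(1+\delta-\tilde\delta)\}\|_\infty\lesssim2^{-\beta T}$, and this bound is trivial if $T\le3$. An active level $t_0\le u$ therefore contributes at most

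$$
C\,2^{t_0-\beta T-\alpha\sum_{l\ne i}t_l}\lesssim2^{-sT-\alpha\sum_{l\ne i}t_l},
$$

where the sums include $l=0$. By (R2) and $t_0\le T+C$, we have $c_i(t_0,\mathbf t)>L-C$. The total is $O(n^{-r})$ by (A.4).

We show that the third terms sum to the value of a regular family of order $j+1$, with only (R1) required when $j=J$. Expand the two displayed arguments into $\Delta_{t_{j+1}}\delta$ and $\Delta_k\delta$, with $|k-T|\le3$. Each resulting term has a type $\mathbf t'$ obtained from $\mathbf t$ by replacing $t_i$ with $k$ and appending $t_{j+1}$. A given $\mathbf t'$ arises in at most $7j$ ways.

To verify (R1), let $\mu$ represent $F_{\mathbf t}$, let $\tilde K_T$ be the kernel of $\Delta_T$, and put $k_v(a)=K_u(a-v_0)-K_u(a)$. Then $B_{\mathbf t}(G\varphi,\tilde\varphi)-B_{\mathbf t}(\varphi,G\tilde\varphi)$ is the integral of

$$
\{G(x+a)-G(x+a')\}\,\varphi(x+a)\,\tilde\varphi(x+a')\prod_{l\ne0,i}(\Delta_{t_l}\delta)(x+v_l)
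$$

against $k_v(a)\tilde K_T(a'-v_i)\,dx\,da\,da'\,\mu(dv)$. Translating $x$ by $a'$ exhibits each term of the expansion as a form. We have

$$
\int|k_v|\lesssim\min\{1,2^u|v_0|\},\qquad\int|a|\,|k_v(a)|\,da\lesssim|v_0|,\qquad\int|a'|\,|\tilde K_T(a'-v_i)|\,da'\lesssim|v_i|+2^{-T}.
$$

Since $2^{u-T}\lesssim1$, the new size is at most a constant times the old one.

Suppose now that $t_0'$ is active for the new form. The first argument of $B_{\mathbf t}$ is either a function of level $t_{j+1}$, or its product with a function of level $t_0'$. That argument must have a component at some level $t_0\le u$ that is active for $F_{\mathbf t}$. Comparing frequencies,

$$
t_0\le\max\{t_0',t_{j+1}\}+C,\qquad t_{j+1}\le\max\{t_0,t_0'\}+C.
$$

The first inequality gives $c_*(t_0',\mathbf t')\ge c_*(t_0,\mathbf t)-C$, which proves (R2). For (R3), suppose $c_0(t_0',\mathbf t')\le L$. Sublists of $\mathbf t'$ that omit $t_{j+1}$ inherit property 2 from the affordable list $(t_0,\mathbf t)$. In the other sublists $t_{j+1}$ serves as the distinguished entry, by the second inequality and the two bounds on $c_0$.

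*Step 3: iteration.* Apply Step 2 to the family for $R_1$. Add the resulting family to the family for $R_2$, apply Step 2 again, and continue through order $J$. The forms so constructed depend on no unknown quantity.

What remains is a family of order $J+1$ satisfying (R1). By (A.5) and Lemma A-1, its value is at most a constant times

$$
\Big(\sum_t\|\Delta_t\delta\|_\infty\Big)^{J+1}\lesssim\Big(\sum_t\min\{b,2^{-\alpha t}\}\Big)^{J+1}\lesssim b^{(J+1)/2}\le n^{-r}.
$$

Combining (A.7) and (A.8),

$$
\int\delta\,\partial G=\sum_{j=1}^J\Big[\omega_j\Lambda_j(e)+\sum_{\mathbf t=(t_1,\ldots,t_j)}\{B_{\mathbf t}(e,\delta)-B_{\mathbf t}(\delta,e)\}\Big]+O(n^{-r}).\tag{A.9}
$$

### A.4 Proof of Theorem 1

By (A.9) and Lemma A-3, the correction estimates $\int\delta\,\partial G$ with conditional root mean squared error $O(n^{-r})+o(n^{-1/2})$. The sample average from (3) has conditional variance $O(1/n)$. Truncation does not increase the error, and the exceptional event of Lemma A-1 contributes $o(n^{-1/2})$. This proves (a).

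Under the condition in (b), $r=r_1>1/2$ by Lemma B-1(a) below. By Lemma A-1, the summand in (3) converges in mean square to $\psi+\theta$. Its centered average is therefore $n^{-1}\sum_i\psi(z_i)+o_p(n^{-1/2})$, since the pilot uses $o(n)$ observations. Truncation is inactive with probability tending to one. ∎

## APPENDIX B: THE LOWER BOUND

### B.1 Useful Lemmas

Write $p_j=1+\rho+\cdots+\rho^{j-1}$, and let $Q_j$ be the denominator of $r_j$ in (1). For $j\ge2$, put $A_j=Q_j-Q_{j-1}=\rho^{j-2}(d\rho-2\gamma)$ and

$$
\Theta_j=(j+1)A_j-Q_j=d(j\rho^{j-1}-p_{j-1})-2(\alpha+s)-2\rho^{j-1}-2(j+1)\gamma\rho^{j-2}.
$$

Let $\kappa_1=2\alpha/s$ and $\kappa_l=\{(l+1)\alpha+l\}/s$ for $l\ge2$. Given $j$, define

$$
\Gamma_l=d-l+1-2\cdot\mathbf 1\{l\ge2\}-\kappa_l\big(dp_{j-l}+2\rho^{j-l-1}\big),\qquad1\le l<j.\tag{B.1}
$$

**Lemma B-1.** (a) $r_{j-1}-r_j$ has the sign of $\Theta_j$. If $\Theta_j\le0$, then $\Theta_i<0$ for all $i>j$. Moreover, $\Theta_2\le0$ if and only if (2) holds.

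(b) Suppose $j\ge2$ and $r_j=\min_{i\le j}r_i$. Then $\rho>1/2$, $dr_j\ge\alpha+s$, and $\Gamma_1>0$. If $\alpha\ge2$, then $\Gamma_l>0$ for all $l<j$.

*Proof.* (a) The first assertion follows from $r_j=(j+1)(\alpha+s)/Q_j$. If $A_2\le0$, every $\Theta_j$ is negative. Otherwise $\Theta_{j+1}-\Theta_j=(j+1)(A_{j+1}-A_j)<0$. Finally, $\Theta_2=d-2(\alpha+\beta)-(2d+4)\gamma$, and both (2) and $\Theta_2\le0$ hold when $\alpha\ge s$.

(b) From $r_j\le r_{j-1}$ we get $A_jr_j\ge\alpha+s$. From $r_j\le r_1$ we get $dr_j<2(\alpha+s)$. Thus $d/2<A_j\le d\rho$. This gives the first two assertions, and also $\Gamma_1=2A_j-d>0$.

Let $\alpha\ge2$ and $2\le l<j$. Put

$$
x=\rho^{j/2},\qquad x_0=1-1/j,\qquad\epsilon=2(j-l)/j,\qquad k=1+3l/2,
$$

so that $\kappa_l\le k\gamma$. The arithmetic-geometric mean inequality gives $p_{j-1}\ge(j-1)\rho^{j/2-1}$. Hence $\Theta_j\ge0$ implies $2s<dj(x-x_0)$. In particular $x>x_0$, so

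$$
\gamma\le-\log\rho<\frac2{j(j-1)}\le\frac13,\qquad s=\alpha/\gamma>j(j-1).
$$

Since $2/j\le\epsilon<2$, the mean value theorem gives

$$
d(x^\epsilon-x_0^\epsilon)\ge d\epsilon x_0(x-x_0)>4x_0s/j^2>4x_0^2\ge16/9.
$$

Next we show $k(1-x_0^\epsilon)\le1$. If $\epsilon\ge1$, Bernoulli's inequality and $k\le2l$ bound the left side by $4l(j-l)/j^2\le1$. If $\epsilon<1$, then $x_0^{-\epsilon}\le1+\epsilon/(j-1)$, so $1-x_0^\epsilon\le\epsilon/(j-1+\epsilon)$. The claim then follows from $3l(j-l)\le j(j-1)$, which holds for integers $l$ when $j\ge3$.

Using $\gamma p_{j-l}=1-x^\epsilon$ and $l+1\le k$, we conclude that

$$
\Gamma_l\ge d\{1-k(1-x^\epsilon)\}-(l+1)-2k\gamma>k\Big(\frac{16}9-1-\frac23\Big)>0.\qquad∎
$$

The second lemma converts a system of kernels into two priors. Let $H$ be a fixed negative power of $n$. For a function $T(x_0;x_1,\ldots,x_q)$, let $\|T\|_\otimes$ be the infimum of the total variation of the signed measures $\mu$ with

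$$
T(x_0;x_1,\ldots,x_q)=\int\varphi_0(x_0)\prod_{l=1}^q\varphi_l(x_l)\,\mu(d\varphi).
$$

Here the $\varphi_l$ are functions on $\mathbb R^d$ supported in $\{|x|\le4H\}$, with $\|\varphi_0\|_\beta\le1$ and $\|\varphi_l\|_\alpha\le1$ for $l\ge1$.

Given $T_1,\ldots,T_j$, put $T_0=T_{j+1}=0$, and for $0\le q\le j$ define

$$
E_q(x_0;x_1,\ldots,x_q)=T_q(x_0;x_1,\ldots,x_q)+\sum_{l=1}^{q+1}T_{q+1}(x_0;x_1,\ldots,x_{l-1},x_0,x_l,\ldots,x_q).
$$

The function $E_q$ describes what $q+1$ observations can detect. Its second term is present because an outcome reveals the product $fg$ rather than $g$.

**Lemma B-2.** Let $D>0$ satisfy $H^{d/2+\beta}=o(D)$, and suppose $nH^{d+2\min(\alpha,\beta)}\le n^{-c}$. For a fixed $j$, suppose that

(a) $\|T_q\|_\otimes\lesssim1$ for $1\le q\le j$;

(b) $\partial_{x_0}T_1(x_0;x)|_{x_0=x}=D\chi(x/H)$;

(c) $n^{q+1}\int E_q^2\lesssim H^d$ for $0\le q\le j$.

Then $\mathcal R_n\gtrsim D$.

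*Proof.* Fix a large integer $m_0>j$. Solving a Vandermonde system gives a finitely supported signed measure $\varpi$ on $[-1,1]$ with $\int\xi^k\,d\varpi=\mathbf 1\{k=1\}$ for $0\le k\le m_0$. Let $\varphi^\dagger$ be $\varphi$ minus its translate by $9H$ along the first axis. Then $\int\varphi_l^\dagger=0$ and $\varphi_0\varphi_l^\dagger=\varphi_0\varphi_l$.

Let $\mu_q$ represent $T_q$, and let $\epsilon_0$ be a small constant. Let $\nu_q$ be the image of $\epsilon_0^{-q-1}\mu_q\otimes\varpi^{\otimes(q+1)}$ under the map

$$
g=\epsilon_0\xi_0\varphi_0,\qquad\delta=\epsilon_0\sum_{l=1}^q\xi_l\varphi_l^\dagger.
$$

The signed measure $\nu=\sum_q\nu_q$ has total mass zero and bounded total variation. For a small constant $\epsilon$, complete $\epsilon\nu^+$ and $\epsilon\nu^-$ to probability measures $\Pi_+$ and $\Pi_-$ by placing the remaining mass, which is at least $1/2$, at $(g,\delta)=(0,0)$.

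Choose a cube on which $w$ has one sign and is bounded away from zero. Pack it with $\asymp H^{-d}$ disjoint cells of side $30H$. Draw $(g,\delta)$ independently for each cell, from $\Pi_+$ throughout or from $\Pi_-$ throughout, and translate it to the center of the cell. Let $f$ equal one plus the sum of the perturbations $\delta$ on the unit cube. Let $y\in\{-1,1\}$ have conditional mean equal to the sum of the perturbations $g$. The supports are disjoint, so these distributions lie in $\mathcal P$ when $\epsilon_0$ is small. The support restriction also gives $\|\delta\|_\infty\lesssim H^\alpha$, $\|g\|_\infty\lesssim H^\beta$, and $\|\nabla g\|_\infty\lesssim H^s$.

*Separation.* A cell contributes $-\int g\,\partial w+\int w\delta\,\partial g=O(H^{d+\beta})$ to $\theta$. Under either prior, $\theta$ therefore has standard deviation $O(H^{d/2+\beta})=o(D)$. By the moments of $\varpi$ and by (b), the two prior means differ by $\asymp\epsilon D$.

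*Indistinguishability.* Let the sample size be Poisson with mean $2n$. It exceeds $n$ with probability tending to one, so a lower bound on the probability of error transfers to the original experiment. The cells are now independent.

In a cell, put $\phi(z)=\delta(x)+yg(x)\{1+\delta(x)\}$. Inner products and norms below refer to Lebesgue measure times the uniform law on $\{-1,1\}$. Since $\phi$ integrates to zero, the likelihood ratio against $(0,0)$ is $\mathcal L_\phi=\prod_i\{1+\phi(z_i)\}$, and $\mathbb E_0[\mathcal L_\phi\mathcal L_{\phi'}]=\exp(2n\langle\phi,\phi'\rangle)$. Both mixture likelihood ratios are at least $1/2$. The squared Hellinger distance for the cell is thus at most

$$
\epsilon^2\,\mathbb E_0\Big(\int\mathcal L_\phi\,d\nu\Big)^2=\epsilon^2\sum_{m\ge1}\frac{(2n)^m}{m!}\Big\|\int\phi^{\otimes m}d\nu\Big\|_{L^2}^2.\tag{B.2}
$$

Consider $m=q+1\le m_0$. Integration against $\nu_{q'}$ retains only the monomial $\xi_0\xi_1\cdots\xi_{q'}$. Only terms of the form $y_ig(x_i)\{1+\delta(x_i)\}\prod_{k\ne i}\delta(x_k)$ can contribute, and only for $q'\in\{q,q+1\}$. Hence $\int\phi^{\otimes m}d\nu$ is the sum, over permutations of the $m$ observations, of $y_0E_q^\dagger(x_0;x_1,\ldots,x_q)$, where $\dagger$ is applied in each of the last $q$ variables. By (c), these terms of the series are $O(H^d)$. They vanish when $q>j$.

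For $m>m_0$, use $n\|\phi\|_{L^2}^2\lesssim n^{-c}$. This tail is $O(H^d)$ if $m_0$ is large enough.

Summing (B.2) over cells bounds the total squared Hellinger distance by $C\epsilon^2$. For small $\epsilon$, the two mixtures are within $1/2$ in total variation. Every estimator then errs by at least a quarter of the gap between the prior means, with probability at least $1/4-o(1)$ under one of the priors. ∎

### B.2 Proof of Theorem 2

For the bound $n^{-1/2}$, take uniform covariates, $y\in\{-1,1\}$, and $g=\pm cn^{-1/2}\partial w$. The two values of $\theta$ differ by $2cn^{-1/2}\int(\partial w)^2>0$, and the sample distributions have Kullback-Leibler divergence $O(c^2)$.

Now fix $j$ as in the theorem. Put $D=n^{-r_j}$ and $h_1=D^{1/(\alpha+s)}$. We verify the conditions of Lemma B-2.

If $j\ge2$, take $H=n^{-1/d}$. Then $h_1\le H$ by Lemma B-1(b), and both conditions on $H$ hold because $r_j<1/2$.

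If $j=1$, take $H=h_1$. Here $r_1<1/2$ means $\alpha+\beta<d/2+2$, so $|\alpha-\beta|<d/2$ and $\alpha<d/2+1$. The conditions on $H$ follow from

$$
nH^{d+2\min(\alpha,\beta)}=H^{d/2-|\alpha-\beta|},\qquad H^{d/2+\beta}/D=H^{d/2+1-\alpha}.
$$

By Lemma B-1(b), there is $\eta'>0$ such that replacing $\kappa_l$ by $\kappa_l+\eta'$ in (B.1) gives positive numbers $\Gamma_l'$ for all $l<j$. Their positivity also implies $j-1\le d$.

*Step 1: construction.* The kernels are indexed by sequences $\lambda=(\lambda_1,\ldots,\lambda_{q-1})$ of nonnegative integers. A sequence determines bandwidths and slopes by

$$
h_{l+1}=h_l^\rho\,2^{(\kappa_l+\eta')\lambda_l},\qquad\sigma_q=D\,2^{\lambda_2+\cdots+\lambda_{q-1}},
$$

where empty sums are zero. For the empty sequence, set

$$
F_\varnothing(v_1)=D\,v_1^{(1)}\chi(v_1/h_1),
$$

where $v_1^{(1)}$ is the first coordinate of $v_1\in\mathbb R^d$.

Let $\Psi\ge0$ be smooth and supported in $[1/2,2]$, with $\sum_{k\ge0}\Psi(2^kx)=1$ for $0<x\le1$. Suppose $F_\lambda(v_1,\ldots,v_q)$ has been defined and $q<j$. Let $v_q^\perp$ be the component of $v_q$ orthogonal to $v_1,\ldots,v_{q-1}$. For each $\lambda_q\ge0$, put

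$$
F^{\rm cut}_{\lambda,\lambda_q}=F_\lambda\cdot\Psi\big(2^{\lambda_q}|v_q^\perp|/h_q\big).
$$

These pieces sum to $F_\lambda$ almost everywhere. If $h_{q+1}>H$, call the piece *stopped*. Otherwise extend it by

$$
F_{\lambda,\lambda_q}(v_1,\ldots,v_{q+1})=-F^{\rm cut}_{\lambda,\lambda_q}(v_1,\ldots,v_q)\,\frac{v_{q+1}'v_q^\perp}{|v_q^\perp|^2}\,\chi(v_{q+1}/h_{q+1}).\tag{B.3}
$$

Only finitely many pieces are extended. For $1\le q\le j$, define

$$
T_q(x_0;x_1,\ldots,x_q)=\chi(x_1/H)\sum_\lambda F_\lambda(x_2-x_1,\ldots,x_q-x_1,x_0-x_1),
$$

where the sum is over the constructed sequences of length $q-1$. Condition (b) of Lemma B-2 holds, and $E_0(x_0)=T_1(x_0;x_0)=0$.

The linear factor in (B.3) vanishes when $v_{q+1}\in\{0,v_1,\ldots,v_{q-1}\}$, and equals one when $v_{q+1}=v_q$. In the latter case the cutoff also equals one, because $|v_q|\le h_q$ and $h_{q+1}\ge h_q^\rho\ge2h_q$. Each extension therefore cancels its own piece in $E_q$ and adds nothing else. Apart from the factor $\chi(x_1/H)$, $E_q$ is the sum of the stopped pieces of order $q$ when $1\le q<j$, and $E_j$ is the sum of the functions $F_\lambda$ of order $j$.

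*Step 2: smoothness.* We show by induction that a function $F_\lambda$ of order $q$ is a sum of $O(2^{\sum_{l<q}(l-1)\lambda_l})$ terms

$$
\sigma_qh_q\,\Phi(Y_1,\ldots,Y_{q-1},v_q/h_q),\qquad Y_l=2^{\lambda_l}v_l/h_l-\sum_{i<l}m_{li}Y_i.\tag{B.4}
$$

The $m_{li}$ are integers, fixed within each term, with $|m_{li}|\lesssim2^{\lambda_l}$. The functions $\Phi$ have uniformly bounded supports and uniformly bounded derivatives of each order. On their supports, the Gram determinant of $Y_1,\ldots,Y_{q-1}$ is uniformly bounded away from zero.

The case $q=1$ is immediate. For $q=2$, there is a single term, with

$$
\Phi(Y_1,Z)=-Y_1^{(1)}\chi(2^{-\lambda_1}Y_1)\,\Psi(|Y_1|)\,\frac{Z'Y_1}{|Y_1|^2}\,\chi(Z).
$$

Given a term of order $q\ge2$, let $\mathrm{co}(v)\in\mathbb R^{q-1}$ be the coefficients of the projection of $v$ on $Y_1,\ldots,Y_{q-1}$. Take a smooth compactly supported $\Upsilon$ whose translates by $\mathbb Z^{q-1}$ sum to one. Insert

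$$
1=\sum_{m\in\mathbb Z^{q-1}}\Upsilon\{\mathrm{co}(2^{\lambda_q}v_q/h_q)-m\}
$$

into (B.3). By the Gram bound, only $O(2^{(q-1)\lambda_q})$ vectors $m$ contribute, and they satisfy $|m|\lesssim2^{\lambda_q}$. Define $Y_q$ by (B.4) with this $m$. The corresponding term has amplitude $\sigma_q2^{\lambda_q}h_{q+1}=\sigma_{q+1}h_{q+1}$ and profile

$$
-\Phi\Big(Y_1,\ldots,Y_{q-1},2^{-\lambda_q}\big(Y_q+\textstyle\sum_im_iY_i\big)\Big)\,\Psi(|Y_q^\perp|)\,\Upsilon\{\mathrm{co}(Y_q)\}\,\dfrac{Z'Y_q^\perp}{|Y_q^\perp|^2}\,\chi(Z),
$$

where $Z=v_{q+1}/h_{q+1}$. The last argument of $\Phi$ is a uniformly bounded linear map. The projections are uniformly smooth where the Gram bound holds. On the support, $Y_q$ is bounded and $|Y_q^\perp|\ge1/2$. This completes the induction.

Apply Fourier inversion to $\Phi$, whose transform decays faster than any power, uniformly. Each term (B.4) becomes a mixture of products of plane waves in $x_0,\ldots,x_q$. Put $\Omega_l=2^{\lambda_l+\cdots+\lambda_{q-1}}/h_l$. At the Fourier variable $\xi$, the frequencies are at most

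- $|\xi|/h_q$ in $x_0$;
- $C|\xi|\Omega_l$ in $x_{l+1}$, for $1\le l<q$;
- $C|\xi|\Omega_1$ in $x_1$.

All variables lie within $2H$ of the origin on the support of $T_q$. We may therefore multiply the wave in $x_1$ by $\chi(\cdot/H)$ and each other wave by $\chi(\cdot/(4H))$. A wave of frequency $k$ cut off in this way has Hölder norm of order $a$ at most $C(|k|+1/H)^a$. Splitting the waves into real and imaginary parts, and using $h_l\le H$, we find that $F_\lambda$ contributes to $\|T_q\|_\otimes$ at most a constant times

$$
\mathcal N_q=2^{\sum_{l<q}(l-1)\lambda_l}\,\sigma_q\,h_q^{-s}\,\Omega_1^\alpha\prod_{l<q}\Omega_l^\alpha.
$$

We have $\mathcal N_1=1$. Since $s\rho=s-\alpha$ when $j\ge2$,

$$
\frac{\mathcal N_{q+1}}{\mathcal N_q}=2^{\{q-1+\mathbf 1\{q\ge2\}+(q+1)\alpha\}\lambda_q}\,\frac{h_q^{s-\alpha}}{h_{q+1}^s}=2^{-s\eta'\lambda_q}.
$$

The sum over $\lambda$ is bounded, which proves condition (a).

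*Step 3: detectability.* Equation (B.3) gives $|F_\lambda|\lesssim\sigma_qh_q$ at order $q$. At the first extension this uses $|F_\varnothing(v_1)|\le D|v_1|$.

Given $v_1,\ldots,v_{l-1}$, the $l$th cut confines $v_l$ to a set of volume $O(h_l^d2^{-(d-l+1)\lambda_l})$. For a function of order $j$, it follows that

$$
n^{j+1}\int F_\lambda^2\lesssim\mathcal V(\lambda):=n^{j+1}\sigma_j^2h_j^2\prod_{l\le j}h_l^d\prod_{l<j}2^{-(d-l+1)\lambda_l}.
$$

The definition of $r_j$ says exactly that $\mathcal V(0)=1$. The recursion for the bandwidths then gives, for every sequence $\lambda$ of length $j-1$,

$$
\mathcal V(\lambda)=2^{-\sum_{l<j}\Gamma_l'\lambda_l}.\tag{B.5}
$$

For a stopped piece of order $q<j$, append zeros to $(\lambda_1,\ldots,\lambda_q)$ to obtain a sequence $\bar\lambda$ of length $j-1$. Its bandwidths satisfy $h_i>H=n^{-1/d}$ for all $i>q$. Also $h_j\ge h_q$ and $\sigma_j\ge\sigma_q$. Hence

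$$
n^{q+1}\int(F^{\rm cut}_{\lambda,\lambda_q})^2\lesssim n^{q+1}\sigma_q^2h_q^2\prod_{l\le q}h_l^d2^{-(d-l+1)\lambda_l}\le\mathcal V(\bar\lambda).
$$

By (B.5), the square roots of these bounds are summable. Integration over $x_1$ supplies a factor $O(H^d)$, so the triangle inequality proves condition (c). Lemma B-2 gives $\mathcal R_n\gtrsim n^{-r_j}$. ∎

### B.3 Proof of Theorem 3 and Corollary 1

If $r\ge1/2$, Theorem 3 follows from Theorem 1 and the first bound in Theorem 2. Otherwise apply Theorem 2 to a minimizer in (1). This is allowed when $\alpha\ge2$.

To cover $d\le32$, note that $\Theta_3\ge0$ implies $d(1-5\gamma+3\gamma^2)>2s$. Then $\gamma<1/4$ and $s=\alpha/\gamma>1/\gamma$, so

$$
d>\frac2{\gamma(1-4\gamma)}\ge32.
$$

For $d\le32$, Lemma B-1(a) therefore places the minimum at some $j\le2$. This proves Theorem 3.

If (2) holds, then $r=r_1$. If it fails, then $r_2<r_1$ and $d>2(\alpha+\beta)$, so $r_1<1/2$. Theorems 1 and 2 give part (b) of the corollary. Part (a) follows because $r_1\ge1/2$ is equivalent to $\alpha+\beta\ge d/2+2$, which implies (2).

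For part (c), put $P_j(\rho)=j\rho^{j-1}-p_{j-1}$, the coefficient of $d$ in $\Theta_j$. On $(0,1)$, the function $P_j/\rho^{j-1}$ increases from $-\infty$ to $1$, and $P_{j+1}<P_j$. Choose $\beta$ so that $\rho$ is slightly above the root of $P_j$. Then $P_i>0$ for $2\le i\le j$ and $P_{j+1}<0$. For large $d$, Lemma B-1(a) makes $j$ the unique minimizer, with $r_j<1/2$, and Theorem 3 applies.

Finally, $Q_j\le jQ_1$ gives $r_j>r_1/2$. As $d\to\infty$ we have $r_j/r_1\to(j+1)/(2p_j)$, which approaches $1/2$ on letting $\rho\to1$ and then $j\to\infty$. ∎
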